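# How Much Privacy Does a Random Split Buy? Limits of Differentially Private Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-ADMM is a differentially private algorithm for convex learning across $n$ agents. Its experiments divide one dataset among the agents at random, and its accuracy falls as $n$ grows. Its privacy analysis takes no credit for this random split. We determine how far the privacy-utility tradeoff can be improved when the split is secret and any interactive protocol is allowed. With $m$ records per agent and dimension $d\ge\ln(1+n\epsilon^2)$, every $(\epsilon,\delta)$-private protocol has worst-case excess risk of order at least
$$\min\Big\{1,\ \frac1m\sqrt{\frac{d}{n\ln(1+n\epsilon^2)}}\Big\}.$$
This is attained up to one logarithmic factor, and up to a constant over a wide range of parameters. Thus about $1/\epsilon^2$ agents can match a trusted curator, and substantially more cannot. For mean estimation we find the optimal squared error in every dimension $d\ge2$. Up to logarithms it is $\min\{1,\,1/(nm^2((1+n\epsilon^2)^{2/d}-1))\}$. The main tool is a converse to amplification by shuffling that holds under unlimited interaction.

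**Index Terms.** Distributed learning, ADMM, differential privacy, privacy amplification, lower bounds.

## I. Introduction

Private distributed learning becomes less accurate when a fixed amount of data is spread over more agents, because every agent adds its own noise. Huang et al. [1] document this for DP-ADMM. They divide $N=40{,}000$ records randomly into $n$ groups and observe that accuracy decreases with $n$. The privacy term in their bound on the average excess risk is of order $n\sqrt d/(N\epsilon)$, where $\epsilon$ is the end-to-end budget and logarithms are omitted. Later work reduced the factor $n$ to $\sqrt n$ and gave corresponding lower bounds [2]–[4]. A trusted curator pays no such factor [5].

These analyses let the adversary know which agent holds each record. When the data are split at random, as in [1], that information can be withheld. A record is then hidden among all the agents, and the known distributed lower bounds no longer apply.

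Lower bounds for the shuffle model [8]–[10] do not apply either, since they concern a single non-interactive round. In ADMM an agent returns to the same local dataset in every iteration and reacts to all earlier messages. Interaction can matter greatly: two rounds of anonymous messages can simulate a trusted curator [11]. It is therefore unclear whether one secret split, followed by unlimited public discussion, leaves any cost of distribution.

We show that it does, and we determine this cost. Our contributions are the following.

1. We prove a converse to amplification by shuffling. If any interactive protocol is private under a secret split, then the average agent leaks only $O(n\epsilon^2)$ about a record, in a truncated chi-square sense.
2. We derive a lower bound for convex learning that is independent of the number of iterations and the size of the messages. Gaussian noise addition nearly attains it.
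3. We find the minimax error of mean estimation, up to logarithms, for all $n$, $m$ and $d\ge2$. In low dimension this needs a new interactive protocol, which improves polynomially on the optimal single-message shuffle rate.

Section II states the problem and Section III describes the protocols. Section IV gives their privacy guarantees and the converse. Section V proves the utility bounds, which Section VI compares with earlier rates. Section VII reviews related work and Section VIII concludes.

## II. Problem Statement

### A. Problem Setting

A dataset $D=(z_1,\dots,z_N)$, with $N=nm$, is assigned by a uniformly random bijection to $N$ slots. Each of $n$ agents owns $m$ slots. An agent sees the contents of its slots, but not their indices in $D$. The objective is
$$F(w)=\frac1N\sum_{j=1}^N\ell(z_j,w),\qquad w\in\mathbb R^d,$$
where any regularizer is included in $\ell$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le(10N)^{-2}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write
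$$\chi=1+n\epsilon^2,\qquad L=\ln(n/\delta),\qquad V=\min\Big\{1,\ \frac{1}{nm^2(\chi^{2/d}-1)}\Big\}.$$

### B. Distributed Protocols

A protocol is a finite sequence of public messages. Each message is drawn by one agent from a distribution that depends on its local dataset and the earlier messages. The output is a function of the transcript $\tau$.

This covers public coins and the broadcasts of an aggregator. It also covers private memory, which an agent can resample given its data and the transcript. There is no restriction on computation.

When the records range over a finite set, the transcript has density
$$\prod_{i=1}^n q_i(\tau\mid X_i)\tag{1}$$
with respect to a measure that does not depend on the data. Here $X_i$ is the dataset of agent $i$, and $q_i$ is the product of the conditional densities of its messages. To dominate each message, one can average its law over the finitely many local datasets. By (1), independent local datasets remain independent given $\tau$.

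### C. Privacy Concern

The adversary sees the whole transcript. It does not see the split or the agents' coins.

**Definition 1.** Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for all events $A$. A protocol is *split-private* if its transcript laws are $(\epsilon,\delta)$-close on any two datasets differing in one record. Probabilities include the random split.

Every protocol with an end-to-end $(\epsilon,\delta)$ guarantee in the sense of [1] is split-private. Definition 1 asks for less, because no individual agent has to satisfy differential privacy.

## III. Protocols for a Secret Split

### A. Gaussian Protocols

Call a protocol *$\mu$-Gaussian* if it has the following form. The $k$-th message of an agent is a function of its dataset and the history, plus $\mathcal N(0,\sigma_k^2I)$ noise. For every history, changing one record moves that function by at most $\mu_k\sigma_k$, and $\sum_k\mu_k^2\le\mu^2$.

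DP-ADMM has this form by [1, Lemma 1]. So does distributed noisy subgradient descent. Such protocols will suffice when $d\ge\ln\chi$.

### B. Our Approach in Low Dimension

In low dimension a record can hide among nearby records. We exploit this by locating the records gradually, and refining a region only while it remains crowded.

Let $d\ge2$, and suppose we want the mean $\bar z$ of records in the unit ball. Divide $[-1,1]^d$ into dyadic cells. A cell $\Gamma$ at level $l$ has side $2^{1-l}$, center $o_\Gamma$ and $2^d$ children.

Set $B=CL^4/\epsilon^2$ for a sufficiently large $C$. Let $H$ be the largest integer with
$$2^{Hd+1}BL^2\le n.\tag{2}$$
We use Algorithm 1 only when $H\ge1$. In that case $H\le L$ and $d\le2L$.

**Algorithm 1: Mean Estimation by Refinement**

1. Each slot starts in the root cell, with a private point $y$ equal to its record. The root has weight $\omega=1$. Let $n_\Gamma$ denote the number of slots that reach $\Gamma$.
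2. For $l=1,\dots,H$, refine every cell $\Gamma$ at level $l-1$ with $n_\Gamma\ge2^{d+1}BH$:
   - Set $\gamma_\Gamma=2^dB/n_\Gamma$, and give each child the weight $\omega_\Gamma/(1-\gamma_\Gamma)$.
   - Independently with probability $\gamma_\Gamma$, each slot in $\Gamma$ replaces $y$ by a uniform point of $\Gamma$.
   - Each slot in $\Gamma$ announces the child containing $y$ and moves to it.
3. Call the last cell of a slot its *leaf*. Let $\rho_i$ be the largest side among the leaves of agent $i$. The agent publishes the sum over its slots of $\omega_{\rm leaf}(y-o_{\rm leaf})$, with independent Laplace noise of scale $2d\rho_i$ in each coordinate.
4. Add these messages to $\sum_{\Gamma\ne\rm root}n_\Gamma\omega_\Gamma(o_\Gamma-o_{{\rm parent}(\Gamma)})$, and divide by $N$.

By (2), the root is always refined. Since $\gamma_\Gamma\le1/(2H)$, all weights are at most 2.

## IV. Privacy Guarantee and Its Converse

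### A. Privacy of the Protocols

The same split is used in every iteration, so we cannot amplify each iteration separately and then compose. The following two results treat the transcript as a whole.

**Theorem 1.** Every $\mu$-Gaussian protocol is split-private if
$$\mu\le\frac{c}{\sqrt L}\ln\big(1+\epsilon\sqrt{n/L}\big).\tag{3}$$

*Proof.* See Appendix A. ∎

For $\epsilon\le n^{-1/2}$, Theorem 1 allows the noise in DP-ADMM to be reduced by a factor $\sqrt n$, up to logarithms, with no other change to the algorithm.

**Theorem 2.** Algorithm 1 is split-private.

*Proof.* See Appendix B. ∎

### B. A Converse for Every Protocol

Let $Q$ be a finitely supported distribution of records. Let $P$ be the transcript law when all slots are filled independently from $Q$. For $x$ in the support of $Q$, let $P_{i,x}$ be the law when a uniformly chosen slot of agent $i$ holds $x$ instead. Put $r_{i,x}=dP_{i,x}/dP$.

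**Theorem 3.** For every split-private protocol and every such $x$, there is a set $G_x$ of transcripts such that
$$h_{i,x}=(r_{i,x}-1)\mathbf 1_{G_x},\qquad h'_{i,x}=(r_{i,x}-1)\mathbf 1_{G_x^c}$$
satisfy
$$\frac1n\sum_i\mathbb E_P\,h_{i,x}^2\le n(8\epsilon^2+28\delta),\qquad \frac1n\sum_i\mathbb E_P|h'_{i,x}|\le3\delta.$$

*Proof.* We drop $x$ from the notation. Let $P^{(1)}$ and $P^{(2)}$ be the transcript laws when one and two records of $D$, respectively, are set to $x$, with the rest drawn from $Q$. Then $P$ and $P^{(1)}$ are $(\epsilon,\delta)$-close, as are $P^{(1)}$ and $P^{(2)}$. The law $P^{(2)}$ is needed only if $n\ge2$.

The density of $P^{(1)}$ with respect to $P$ is $\bar r=\frac1n\sum_ir_i$. Take $G=\{\bar r\le6\}$. Since
$$P^{(1)}(G^c)\le3P(G^c)+\delta\le\tfrac12P^{(1)}(G^c)+\delta,$$
we obtain
$$P^{(1)}(G^c)\le2\delta,\qquad P(G^c)\le\delta/3,\qquad P^{(2)}(G^c)\le7\delta.\tag{4}$$
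The first two inequalities give the bound on $h'$.

Let $\Delta$ be the distance from $\bar r$ to $[e^{-\epsilon},e^\epsilon]$. Closeness gives $\mathbb E_P\Delta\le2\delta$. On $G$ we have $\Delta\le5$ and $|\bar r-1|\le2\epsilon+\Delta$. Hence
$$\mathbb E_P[(\bar r-1)^2\mathbf 1_G]\le8\epsilon^2+20\delta.\tag{5}$$

It remains to show that the agents cannot use interaction to cancel one another's leakage. For $i\ne j$, let $P_{ij}$ be the law when both agents receive a copy of $x$ in a random slot. By (1), $dP_{ij}/dP=r_ir_j$, so $\mathbb E_P(r_i-1)(r_j-1)=0$. Therefore
$$\mathbb E_P\,h_ih_j=-\mathbb E_P[(r_i-1)(r_j-1)\mathbf 1_{G^c}]\ge-P_{ij}(G^c)-P(G^c).$$

Two given records go to different agents with probability at least $(n-1)/n$. Thus $n^{-2}\sum_{i\ne j}P_{ij}\le P^{(2)}$ as measures. By (4),
$$n^{-2}\sum_{i\ne j}\mathbb E_P\,h_ih_j\ge-8\delta.$$
The left side of (5) equals $n^{-2}\,\mathbb E_P(\sum_ih_i)^2$. Expanding the square proves the bound on $h$. ∎

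Theorem 3 bounds the leakage of the average agent over the entire run. When $\delta\le\epsilon^2$, its first bound is at most $36n\epsilon^2$.

## V. Utility Analysis

We first construct random datasets whose sum no split-private protocol can estimate well. We then treat non-smooth convex objectives and quadratic objectives.

### A. Hard Datasets

All records in this subsection lie in the unit ball. Write $S=\sum_jz_j$ and
$$\mathrm{mmse}=\mathbb E\|S-\mathbb E[S\mid\tau]\|^2.$$
Each lower bound holds for every split-private protocol.

**Lemma 1.** Assume $\delta\le\epsilon^2$. For positive integers $s,k$ with $k\le m$ and $sk\le d$, there is a random dataset with
$$\mathrm{mmse}\ge c\,nk\,\chi^{-2/s},\qquad \mathbb E\|S\|^4\le4(nk)^2.$$

*Proof.* Let $a=(3600\chi)^{-1/s}$. By volume, a maximal $a$-separated subset of the unit ball of $\mathbb R^s$ has $K\ge3600\chi$ points. Subtract its mean and divide by 2. The resulting set lies in the unit ball, has mean zero, and is $a/2$-separated.

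Place a copy of this set in each of $k$ disjoint blocks of coordinates. Independently, each record takes each type $b\in[k]$ with probability $1/m$, and is then a uniform point of copy $b$. With the remaining probability it is zero.

Independent centered vectors satisfy
$$\mathbb E\Big\|\sum_j\xi_j\Big\|^4\le3\Big(\sum_j\mathbb E\|\xi_j\|^2\Big)^2+\sum_j\mathbb E\|\xi_j\|^4,\tag{6}$$
which gives the moment bound.

Let $S_{ib}$ be block $b$ of the sum held by agent $i$, and let $v_{ib}=\mathbb E[S_{ib}\mid\tau]$. The agents are independent given $\tau$, so
$$\mathrm{mmse}=\sum_{i,b}\mathbb E\|S_{ib}-v_{ib}\|^2.$$

Fix $b$, and let $\hat x_{ib}$ be a point of copy $b$ nearest to $v_{ib}$. By a union bound over slots, agent $i$ holds a type-$b$ record equal to $\hat x_{ib}$ with probability at most
$$\frac1K\sum_xP_{i,x}(\hat x_{ib}=x)=\frac1K\sum_x\mathbb E_P\big[(1+h_{i,x}+h'_{i,x})\mathbf 1\{\hat x_{ib}=x\}\big].$$
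By Theorem 3 and Cauchy–Schwarz, the average of this over $i$ is at most
$$1/K+\sqrt{36n\epsilon^2/K}+3\delta<0.14.$$

An agent holds exactly one record of type $b$ with probability $(1-1/m)^{m-1}\ge1/e$. So, with probability at least $1/5$ on average over $i$, it holds exactly one and that record differs from $\hat x_{ib}$. In this event $\|S_{ib}-v_{ib}\|\ge a/4$. Hence $\mathrm{mmse}\ge nka^2/80$. ∎

Lemma 1 gives at most order $N$. The next lemma covers larger errors.

**Lemma 2.** Assume $\delta\le\epsilon^2$, and let $W=\min\{N^2,nd/\ln\chi\}$. There is an absolute integer $C_0\ge1$ such that, if $W\ge C_0N$, some random dataset has $\mathrm{mmse}\ge cW$ and $\mathbb E\|S\|^4\le CW^2$.

*Proof.* See Appendix C. ∎

**Lemma 3.** For all $n,m,d$, some random dataset has $\mathrm{mmse}\ge cN^2V$. If $d\ge\ln\chi$, it also satisfies $\mathbb E\|S\|^4\le C(N^2V)^2$.

*Proof.* See Appendix D. ∎

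### B. Non-Smooth Convex Objective Function

We measure excess risk by $\mathbb EF(\hat w)-\min_{\|w\|\le1}F(w)$. Let $\mathcal E$ be its minimax value over split-private protocols and datasets, for the hardest family of convex 1-Lipschitz losses. For Lipschitz constant $c_1$ and radius $c_w$, as in [1], the bounds below are multiplied by $c_1c_w$.

**Theorem 4.** If $d\ge\ln(1+n\epsilon^2)$, then
$$c\min\Big\{1,\ \frac{\sqrt d}{m\sqrt{n\ln(1+n\epsilon^2)}}\Big\}\ \le\ \mathcal E\ \le\ C\min\Big\{1,\ \frac{\sqrt{dL}}{m\sqrt n\,\ln(1+\epsilon\sqrt{n/L})}\Big\}.$$
The lower bound holds even for objectives that have an unconstrained minimizer in the unit ball.

*Proof.* For the lower bound, take $\lambda\in(0,1]$ and define
$$\ell(z,w)=\tfrac12\big(g(\|w\|)-\langle z,w\rangle\big),\qquad g(u)=\begin{cases}\lambda u^2/2,&u\le1,\\ \lambda/2+u-1,&u>1.\end{cases}$$
For $\|z\|\le1$ this loss is convex and 1-Lipschitz. The projection $w^*$ of $\bar z/\lambda$ onto the unit ball minimizes $F$ globally.

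Projecting the output onto the ball does not increase $F$, so assume $\|\hat w\|\le1$. Strong convexity on the ball gives $F(\hat w)-F(w^*)\ge\lambda\|\hat w-w^*\|^2/4$. Hence
$$\|\lambda\hat w-\bar z\|^2\le8\lambda\big(F(\hat w)-F(w^*)\big)+2(\|\bar z\|-\lambda)_+^2.$$

Draw the dataset from Lemma 3. The left side has expectation at least $cV$. The last term vanishes if $\lambda=1$, and in general has expectation at most $2\mathbb E\|\bar z\|^4/\lambda^2\le CV^2/\lambda^2$.

Choose $\lambda=\min\{1,C'\sqrt V\}$ with $C'$ large. The expected excess risk is then at least $c\sqrt V$. For $d\ge\ln\chi$ we have $\chi^{2/d}-1\asymp(\ln\chi)/d$, which gives the stated form.

For the upper bound, run $t$ steps of projected subgradient descent from zero. Each agent publishes its average subgradient with Gaussian noise of standard deviation $\sigma=2\sqrt t/(m\mu)$, where $\mu$ gives equality in (3). This protocol is $\mu$-Gaussian.

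The average of the messages is an unbiased subgradient with second moment at most $1+d\sigma^2/n$. With the usual constant step size, the averaged iterate has excess risk at most [18]
$$\sqrt{\frac{1+d\sigma^2/n}{t}}\le\frac1{\sqrt t}+\frac{2\sqrt d}{m\mu\sqrt n}.$$
Take $t$ large. The output $\hat w=0$ gives the bound 1. ∎

The two bounds in Theorem 4 always differ by a factor $O(L)$, because $\ln(1+u/\sqrt L)\ge\ln(1+u)/\sqrt L$ and $\sqrt{\ln(1+u^2)}\le C\ln(1+u)$. If $\epsilon\ge n^{-1/3}$ and $\ln(1/\delta)=O(\ln n)$, they match up to a constant:
$$\mathcal E=\Theta\Big(\min\Big\{1,\ \frac1m\sqrt{\frac{d}{n\ln n}}\Big\}\Big).$$

### C. Quadratic Objective Function

For $\ell(z,w)=\frac12\|w\|^2-\langle z,w\rangle$ with $\|z\|\le1$, the excess risk is $\frac12\mathbb E\|\hat w-\bar z\|^2$. Let $\mathcal M$ be its minimax value over split-private protocols.

**Theorem 5.** For all $n,m\ge1$ and $d\ge2$,
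$$cV\le\mathcal M\le CL^9V,\qquad V=\min\Big\{1,\ \frac1{nm^2\big((1+n\epsilon^2)^{2/d}-1\big)}\Big\}.$$

*Proof.* The lower bound is Lemma 3. For the upper bound, see Appendix E. ∎

For $d=2$, Theorem 5 gives $V=\min\{1,(N\epsilon)^{-2}\}$, the rate of a trusted curator, for any number of agents. For each fixed $d\ge3$, a polynomial gap in $n\epsilon^2$ is unavoidable.

## VI. Impact of the Number of Agents

We return to the experiment of [1], where $N$ is fixed and $n$ varies. Table I lists the resulting rates for $d\ge\ln\chi$. It omits the cap at 1 and factors of $L$.

**Table I. Excess risk for a fixed pool of $N$ records**

| Setting | Excess risk |
|---|---|
| Bound stated for DP-ADMM [1] | $n\sqrt d/(N\epsilon)$ |
| Public split [2] | $\sqrt{nd}/(N\epsilon)$ |
| Secret split, best protocol (Theorem 4) | $\sqrt{nd/\ln(1+n\epsilon^2)}\,/N$ |
| Trusted curator [5] | $\sqrt d/(N\epsilon)$ |

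Up to about $1/\epsilon^2$ agents, the growth of the error with $n$ can be removed by accounting for the split. Beyond that point the error grows almost as $\sqrt n$ for every protocol. In that range, raising $\epsilon$ toward 1 helps only logarithmically.

## VII. Related Work

The closest results fall into three groups.

**Private distributed learning.** Lowy and Razaviyayn [2] and Gao et al. [3] give near-optimal rates when every agent must be private on its own. Auddy, Peng and Paul [4] prove multi-round lower bounds under such a requirement. Theorems 4 and 5 impose no local requirement. The use of the factorization (1) in privacy lower bounds goes back at least to [14], and the Fisher information method of Appendix C follows [4], [15]. The new ingredient is Theorem 3.

**Amplification by shuffling.** Erlingsson et al. [6] and Feldman, McMillan and Talwar [7] treat adaptively chosen randomizers that use each record once. A multi-round extension for compositional protocols appears in [2]. Reuse of one random batch assignment with Gaussian noise is studied in [13]. Theorem 1 is an adaptation of known ideas. It combines the clone argument of [7] with the reduction of interactive mechanisms to randomized response in [12].

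**Limits of the shuffle model.** Cheu et al. [8] show that a private non-interactive single-message protocol has local privacy parameter at most $\epsilon+\ln n$. Theorem 3 is an average-case counterpart that permits interaction and captures the scale $n\epsilon^2$.

For constant $\epsilon$ and fixed $d$, the optimal squared error for a sum in the single-message model is about $n^{d/(d+2)}$ [9], [10]. Theorem 5 with $m=1$ shows that interaction after one shuffle lowers this to $n^{1-2/d}$ for $d\ge2$, and no further. Dyadic partitions like ours are standard with a trusted curator; see, for example, [17].

## VIII. Conclusion

We have determined, up to logarithms, how much the random split used to evaluate DP-ADMM can improve its privacy-utility tradeoff. When $d\ge\ln(1+n\epsilon^2)$, it substitutes for a trusted curator up to about $1/\epsilon^2$ agents, and no amount of interaction extends this range substantially.

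For smaller $d$ we have settled mean estimation, but not general Lipschitz losses. Our lower bounds also assume that the agents share no secret keys and see no public record indices.

## Appendix A: Proof of Theorem 1

Let the datasets differ in a target record, equal to $x$ or $x'$. Condition on the index $j\in[m]$ of its slot within its agent, and on the assignment of all slots whose index is not $j$. The target and $n-1$ companion records are then assigned to the agents by a uniform bijection. Write $q_i(\cdot\mid y)$ for the factor in (1) when agent $i$ receives $y$.

Set $\epsilon_0=\ln(1+c'\epsilon\sqrt{n/L})$ for a small constant $c'\le1$, and let $a=\epsilon_0/6\le L$. By concavity, (3) with a small enough $c$ gives $\mu^2\le a^2/(24L)\le a$.

*Step 1: bounding the likelihood ratios.* For an agent holding $y$, let $\lambda_k$ be the log-likelihood ratio of its $k$-th message under $y$ against $x$. Modify the agent so that, relative to the message law under $x$, it uses density $e^{\lambda_k}$ where $|\lambda_k|\le2a$ and density 1 elsewhere. This is a probability density, since $\{|\lambda_k|>2a\}$ has the same probability under both Gaussians. Once its accumulated log-ratio leaves $[-a,a]$, the agent behaves as if it held $x$.

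The modified factors $\hat q_i(\cdot\mid y)$ lie within $e^{\pm3a}$ of $q_i(\cdot\mid x)$ on every prefix. They therefore lie within $e^{\pm\epsilon_0}$ of each other. They equal the original factors whenever all partial sums of the $\lambda_k$ stay in $[-a,a]$.

In the original run, $\lambda_k$ is conditionally $\mathcal N(u^2/2,u^2)$ with $u\le\mu_k$. By the exponential maximal inequality, an agent leaves $[-a,a]$ with probability at most $2e^{-a^2/(8\mu^2)}\le2e^{-3L}$. So the modification changes either transcript law by at most $2\delta^3$ in total variation.

*Step 2: reduction to signs.* Call a nonnegative function on prefixes a *strategy* of agent $i$ if:

- it equals 1 on the empty prefix;
- it is unchanged by other agents' messages;
- its integral over a message of agent $i$ equals its previous value.

Ratios of successive values of a strategy define valid message laws. Any nonnegative affine combination of strategies is a strategy.

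Put $p=e^{-\epsilon_0}$, $\beta=\tanh(\epsilon_0/2)$ and $\bar q_i=\frac12(\hat q_i(\cdot\mid x)+\hat q_i(\cdot\mid x'))$. By Step 1, the following are strategies:
$$q_i^\pm=\bar q_i\pm\frac{\hat q_i(\cdot\mid x)-\hat q_i(\cdot\mid x')}{2\beta},\qquad q_i^y=\frac{\hat q_i(\cdot\mid y)-p\bar q_i}{1-p}.$$

Replace each companion $y$ by a fair sign with probability $p$, and keep it otherwise. Replace the target by a sign of mean $\beta$ if it is $x$, and of mean $-\beta$ if it is $x'$. Assign these symbols to the agents uniformly, and let each agent play the strategy named by its symbol. By (1), this reproduces the modified protocol. Its transcript is thus a randomized function of the multiset of symbols.

*Step 3: counting.* Condition on which companions became signs. Let $T$ be the number of signs, including the target, and let $A$ be their sum. Relative to $T$ fair signs, $A$ has density $1\pm\beta A/T$ under the two datasets.

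Suppose $np\ge CL$. By Chernoff bounds, $T\ge np/2$ and $|A|/T\le C'\sqrt{L/(np)}\le1/2$, except with probability $\delta/2$ under either dataset. The absolute log-ratio is then at most
$$C\beta\sqrt{L/(np)}\le C(e^{\epsilon_0}-1)\sqrt{L/n}\le\epsilon.$$

If $np<CL$, then $n=O(L)$. The absolute log-ratio is always at most $\epsilon_0$, and $\epsilon_0\le\epsilon$ for small $c'$.

Restoring the error from Step 1 gives the additive term $\delta/2+2(1+e)\delta^3\le\delta$. ∎

## Appendix B: Proof of Theorem 2

Attach the coins of Step 2 of the algorithm to the records instead of the slots. Refinement depends only on cell counts, so it is then independent of the split, which we may draw afterwards. Call a probability *negligible* if it is at most $e^{-AL}$, for a large constant $A$. The constant in $B$ is chosen after $A$.

Fix all records except a target $x$. Let $\Gamma_0\supset\dots\supset\Gamma_H$ be the cells containing $x$. Let $\nu_k$ be uniform on $\Gamma_k$, and let $\nu_{H+1}$ be the point mass at $x$. We claim that, for $0\le k\le H$, drawing the target from $\nu_k$ or from $\nu_{k+1}$ gives $(CL/\sqrt B,\,Ce^{-AL})$-close transcripts.

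Both distributions are supported in $\Gamma_k$. With shared coins, the first $k$ rounds therefore produce the same cells and the same replacement decisions. There are three cases.

*Case 1: the target has been replaced.* The two runs coincide.

*Case 2: it reaches $\Gamma_k$ without replacement, and $\Gamma_k$ is refined.* Condition on the replacement decisions in round $k+1$. If the target is replaced, the runs again coincide.

Otherwise consider the target together with the records of $\Gamma_k$ replaced in this round, and condition on all other points. Let $M$ be the size of this group. The number of other records replaced is binomial with mean at least $2^dB/2$. So $M\ge2^dB/4$, except with negligible probability.

List the $M$ points in random order. Under $\nu_k$ they are independent and uniform on $\Gamma_k$. Under $\nu_{k+1}$ their relative density is $2^d$ times the fraction of them in $\Gamma_{k+1}$. By Chernoff bounds, this is $1\pm C\sqrt{L/B}$ except with negligible probability under either law. These records have the same cell history and the split is uniform, so the rest of the run is post-processing of this list.

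*Case 3: it stops without replacement in a leaf $\Gamma_l$, with $1\le l\le k$.* When $\Gamma_{l-1}$ was refined, a binomial number of other records, with mean at least $B/2$, were replaced and landed in $\Gamma_l$. By a union bound over $l$, there are at least $\lceil B/4\rceil$ of them except with negligible probability.

Form a group of $M=\lceil B/4\rceil+1\le n$ records from the target and that many of these. Condition on all cells and replacement decisions, and on the points and slots of all records outside the group. The group's points other than the target are independent and uniform on $\Gamma_l$. The target occupies a uniform element of the remaining set $J$ of $M$ slots.

Some agent owns at least $u$ slots of $J$ with probability at most $n\binom Mu n^{-u}\le n/u!$. This is negligible for $u=CL$, so assume that it does not happen.

Let $P_0$ be the law of the final messages when the target is also uniform on $\Gamma_l$. Under $P_0$ these messages are independent. For any other distribution of the target on $\Gamma_l$, their density relative to $P_0$ is $M^{-1}\sum_{j\in J}R_j$. Here $R_j$ has mean 1 and depends only on the message of the owner of slot $j$.

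Moving one point within its leaf changes its owner's sum by at most $2d\rho_i$ in $\ell_1$ norm. Hence $R_j\in[1/e,e]$. Apply Hoeffding's inequality across agents. Except with negligible probability under $P_0$, the density is
$$1\pm C\sqrt{uL/M}=1\pm CL/\sqrt B.$$
Under the other law, the exceptional probability is at most $e$ times larger. Both $\nu_k$ and $\nu_{k+1}$ therefore give laws close to $P_0$, and hence close to each other.

Averaging over the conditioning proves the claim. Since $\nu_0$ does not depend on $x$, any two values of the target are joined by $2(H+1)=O(L)$ such comparisons. The resulting parameters are $CL^2/\sqrt B\le\epsilon$ and $CLe^{-AL}\le\delta$. ∎

## Appendix C: Proof of Lemma 2

For $\theta\in[-\frac12,\frac12]^d$, let $x\in\{\pm1\}^d$ have independent coordinates with mean $\theta$. Let the records be independent copies of $x/\sqrt d$. Fix $\theta$, and apply Theorem 3 to this distribution.

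Let $v_i$ be the conditional expectation, given $\tau$, of the sum of $x-\theta$ over the slots of agent $i$. By Bayes' rule, $\mathbb E_xr_{i,x}=1$ and
$$v_i=m\,\mathbb E_x[(h_{i,x}+h'_{i,x})(x-\theta)].$$
In particular, $\mathbb E_x|h_{i,x}|+\mathbb E_x|h'_{i,x}|\le2$.

Fix $i$, $\tau$ and a unit vector $u$. Put $Z=\langle u,x-\theta\rangle$ and $\kappa=\mathbb E_xh_{i,x}^2$. We have $\mathbb EZ^2\le1$, $|Z|\le2\sqrt d$, and $\Pr(|Z|>t)\le2e^{-t^2/2}$.

If $\kappa\le1$, then $\mathbb E_x|h_{i,x}Z|\le\sqrt\kappa$. If $\kappa>1$, splitting at $|Z|=t$ and using Cauchy–Schwarz gives
$$\mathbb E_x|h_{i,x}Z|\le2t+C\sqrt\kappa\,e^{-t^2/8},$$
and we take $t^2=4\ln(1+\kappa)$. In both cases the result is at most $C\sqrt{\ln(1+\kappa)}$. Maximizing over $u$ yields
$$\|v_i\|^2\le Cm^2\big(\ln(1+\mathbb E_xh_{i,x}^2)+d\,\mathbb E_x|h'_{i,x}|\big).$$
By Jensen's inequality, Theorem 3 and $nm^2\delta\le1$,
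$$\sum_i\mathbb E\|v_i\|^2\le C(nm^2\ln\chi+d).\tag{7}$$

The centered local sums are independent both before and after conditioning on $\tau$. Hence $\mathbb E\langle v_i,v_j\rangle=0$ for $i\ne j$. The score of $\tau$ for $\theta_l$ is $\sum_iv_{il}/(1-\theta_l^2)$. So (7) also bounds the trace of the Fisher information $J(\theta)$, up to a constant.

Let $U=W/N^2$ and $a=\sqrt U/2$. Give the coordinates of $\theta$ independent priors with density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. The likelihood is polynomial in $\theta$ and its support does not depend on $\theta$. The van Trees inequality [16] therefore gives, for every estimator $\hat\theta(\tau)$,
$$\frac1d\,\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d}{\mathbb E\operatorname{tr}J(\theta)+d\pi^2/a^2}\ge cU.$$

Since $\mathbb E\|\bar z-\theta/\sqrt d\|^2\le1/N$, it follows that $\mathrm{mmse}/N^2\ge cU/2-1/N$. This is at least $cU/4$ when $W\ge C_0N$ and $C_0$ is large. Finally, (6) gives $\mathbb E\|\bar z\|^4\le C(a^4+N^{-2})\le CU^2$. ∎

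## Appendix D: Proof of Lemma 3

If $\epsilon\le1/N$, then $V\in[1/3,1]$ and $d\ge\ln\chi$, and we may raise $\epsilon$ to $1/N$. So assume $\epsilon\ge1/N$, which gives $\delta\le\epsilon^2$.

If $d<\ln\chi$, then $N^2V\le Cn\chi^{-2/d}$. Lemma 1 with $s=d$ and $k=1$ proves the claim.

Now let $d\ge\ln\chi$, so that $N^2V\asymp W$. If $W\ge C_0N$, apply Lemma 2. When $W<C_0N$ there are two cases.

*Case 1: $n\epsilon^2\ge C_0^{-2}$.* Take $s=\lceil\ln\chi\rceil\asymp\ln\chi$ and $k=\min\{m,\lfloor d/s\rfloor\}$. Then $\chi^{-2/s}\ge e^{-2}$ and $nk\asymp W$. Lemma 1 gives both bounds.

*Case 2: $n\epsilon^2<C_0^{-2}$.* Here $N\ge1/\epsilon>C_0$, so $W=nd/\ln\chi\in[d/\epsilon^2,\,2d/\epsilon^2]$. Put $M=\lfloor d/(C_0\epsilon^2)\rfloor$. Then $C_0\le M\le N$.

A single agent with $M$ records can pad them with $N-M$ zeros, simulate the split and the protocol, and publish the transcript. This is a split-private protocol with one agent. Its value of $W$ is
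$$W'=\min\{M^2,\ d/\ln(1+\epsilon^2)\}\ge C_0M.$$
Since $M^2\ge d/(4\epsilon^2)$, we have $W'\asymp W$. Apply Lemma 2 to this protocol. Padding does not change $S$, so both bounds follow. ∎

## Appendix E: Proof of the Upper Bound in Theorem 5

The output zero has squared error at most 1, so we may ignore the cap in $V$.

*Case 1: $H<1$.* By (2), $\chi\le C2^dL^6$. Hence
$$\chi^{2/d}-1\le\frac{2\ln\chi}{d}\,\chi^{2/d}\le\frac{CL^6\ln\chi}{d}.$$
Let each agent publish its mean with Gaussian noise of standard deviation $2/(m\mu)$, with equality in (3). The average of these messages has squared error
$$\frac{4d}{nm^2\mu^2}\le\frac{CL^2d}{nm^2\ln\chi}\le\frac{CL^8}{nm^2(\chi^{2/d}-1)}.$$

*Case 2: $H\ge1$.* Use Algorithm 1. For one slot, write $y^l,o^l,\omega^l$ for its point, center and weight at level $l$. Define
$$Y^l=\sum_{k=1}^l\omega^k(o^k-o^{k-1})+\omega^l(y^l-o^l),$$
and keep this value fixed once the slot reaches its leaf. Then $Y^0$ is the original record. Before division by $N$, the output is the sum of the final values of $Y$ plus the Laplace noise.

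If the slot's cell is refined in round $l$ with replacement probability $\gamma$, then
$$Y^l-Y^{l-1}=\omega^l(y^l-o^{l-1})-\omega^{l-1}(y^{l-1}-o^{l-1}).$$
Given the past, this has mean zero, because $\omega^l(1-\gamma)=\omega^{l-1}$. Its variance is at most $4\,\mathbb E\|y^l-y^{l-1}\|^2\le64\gamma d\,4^{-l}$.

These increments are conditionally independent across slots. There are at most $2^{(l-1)d}$ refined cells in round $l$, and each has $n_\Gamma\gamma_\Gamma=2^dB$. Using $d\ge2$ and (2), the refinement rounds contribute total variance at most
$$64dB\sum_{l=1}^H2^{ld}4^{-l}\le32dn\,4^{-H}.$$

The Laplace noise contributes $8d^3\sum_i\rho_i^2$. A leaf at level $l<H$ contains fewer than $2^{d+1}BH$ slots, so
$$\sum_i\rho_i^2\le n4^{1-H}+\sum_{l<H}2^{ld}\cdot2^{d+1}BH\cdot4^{1-l}\le20n\,4^{-H}.$$

The squared error of the mean is therefore at most $Cd^34^{-H}/(nm^2)$. By the maximality of $H$ and $2/d\le1$,
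$$4^{-H}\le4\Big(\frac{2BL^2}{n}\Big)^{2/d}\le\frac{CL^6}{(n\epsilon^2)^{2/d}}\le\frac{CL^6}{\chi^{2/d}-1}.$$
Since $d\le2L$, this gives the bound $CL^9V$. ∎

## References

[1] Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong, "DP-ADMM: ADMM-based distributed learning with differential privacy," arXiv:1808.10101.

[2] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," ICLR, 2023.

[3] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited," ICML, 2024.

[4] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[5] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[6] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," SODA, 2019.

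[7] V. Feldman, A. McMillan, and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," FOCS, 2021.

[8] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev, "Distributed differential privacy via shuffling," EUROCRYPT, 2019.

[9] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

[10] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, and S. Zhou, "Private vector mean estimation in the shuffle model: Optimal rates require many messages," ICML, 2024.

[11] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer, "On the round complexity of the shuffle model," TCC, 2020.

[12] S. Vadhan and T. Wang, "Concurrent composition of differential privacy," TCC, 2021.

[13] C. A. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, and A. Thakurta, "Near-exact privacy amplification for matrix mechanisms," ICLR, 2025.

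[14] A. Beimel, K. Nissim, and E. Omri, "Distributed private data analysis: Simultaneously solving how and what," CRYPTO, 2008.

[15] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[16] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[17] Y. He, R. Vershynin, and Y. Zhu, "Algorithmically effective differentially private synthetic data," COLT, 2023.

[18] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.
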